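# CURVATURE ALONG THE GREEDY PATH: EXACT APPROXIMATION THRESHOLDS FOR NONDECREASING SUBMODULAR FUNCTIONS ON MATROIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conforti and Cornuéjols bounded the performance of the greedy algorithm, for a nondecreasing submodular function $Z$ with $Z(\emptyset)=0$ on a matroid, in terms of three curvatures. Their bound $1/(1+\alpha)$ for the total curvature has since been raised to the optimal $1-\alpha/e$ by other algorithms. Their bounds $1/(1+\alpha_0)$ and $1-\alpha_G$ use curvatures measured along the greedy path. We determine the best ratio that a randomized polynomial oracle algorithm can guarantee, up to an arbitrary $\varepsilon>0$, as a function of all three parameters. When only $\alpha_0$ is bounded, the greedy bound $1/(1+\alpha_0)$ is optimal if and only if $\alpha_0\le\frac12$. For $\frac12<\alpha_0<1-1/e$ the optimal ratio exceeds both this bound and $1-1/e$, and it is reached by keeping a fraction of the greedy solution. When $\alpha$ and $\alpha_G$ are bounded, the optimal ratio is $\max\{1-\alpha_G,\,1-\alpha/e\}$. Exceeding these ratios by a constant takes exponentially many oracle calls, and is NP-hard for weighted coverage functions on partition matroids. We also find the oracle threshold for independence systems, in terms of the three curvatures and a lower bound on the ratio of girth to upper rank.

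## 1. Introduction

We study the problem

$$Z^*=\max\{Z(S): S\in X\},\tag{1.1}$$

where $X$ is an independence system on a set $N$ of $n$ elements, and $Z$ is nondecreasing and submodular with $Z(\emptyset)=0$. Both are given by oracles. We assume that all singletons are independent and that $Z^*>0$. Put $\varrho_j(S)=Z(S\cup\{j\})-Z(S)$.

**Greedy Algorithm.** Let $S^0=\emptyset$. While $S^{i-1}$ is not maximal in $X$, let $j_i$ maximize $\varrho_j(S^{i-1})$ over the elements that can be added to it, and put $S^i=S^{i-1}\cup\{j_i\}$. Ties are broken by a given order of $N$.

Write $\varrho_i=\varrho_{j_i}(S^{i-1})$. We say that (1.1) has *type* $(\alpha,\beta,\gamma)$ if, for some optimal solution $\Omega$,

$$\varrho_j(N-\{j\})\ge(1-\alpha)\varrho_j(\emptyset)\quad\text{for all } j\in N,\tag{1.2}$$

$$\varrho_{j_i}(S^{i-1}\cup\Omega)\ge(1-\beta)\varrho_i\quad\text{for all } j_i\notin\Omega,\tag{1.3}$$

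$$\varrho_j(S^i)\ge(1-\gamma)\varrho_j(\emptyset)\quad\text{whenever } j\notin S^i \text{ and } S^i\cup\{j\}\in X.\tag{1.4}$$

The least admissible $\alpha,\beta,\gamma\ge0$ are the three parameters of Conforti and Cornuéjols [5]: the total curvature, the parameter $\alpha_0$, and the greedy curvature $\alpha_G$. Since (1.2) implies the other two conditions with $\beta=\gamma=\alpha$, we assume $0\le\beta,\gamma\le\alpha\le1$. Thus $\beta=\alpha$ means that (1.3) is no restriction, and likewise for $\gamma$.

For a matroid, the greedy solution has value at least $bZ^*$, where

$$b=\max\left\{\frac1{1+\beta},\ 1-\gamma\right\}\tag{1.5}$$

[5, Corollary 2.4 and Theorem 3.1]. The worst-case examples in [5] concern the greedy algorithm only. We ask how far (1.5) can be improved when every algorithm is allowed.

An algorithm *guarantees* $r$ on a family of problems if it always returns an independent set, of expected value at least $rZ^*$. We call $r$ the *threshold* of the family if, for every fixed $\varepsilon>0$,

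- some randomized polynomial algorithm guarantees $r-\varepsilon$, and
- every randomized algorithm that guarantees $r+\varepsilon$ makes $2^{\Omega(n)}$ oracle calls in the worst case, for infinitely many $n$.

The closest earlier results on optimal ratios for matroids are the following.

(1.6) Without a curvature assumption, the optimal ratio is $1-1/e$. The continuous greedy algorithm attains it [3]. The limits are due to Nemhauser and Wolsey [11] for oracles and to Feige [6] for coverage functions.

(1.7) Vondrák [14] introduced the curvature $c$ with respect to the optimum, which imposes a condition like (1.3) on all sets. He proved that the optimal ratio is $(1-e^{-c})/c$.

(1.8) Under (1.2) alone, Sviridenko, Vondrák and Ward [12] proved that the optimal ratio is $1-\alpha/e$.

Curvatures measured along the greedy path have also been used to sharpen the analysis of particular algorithms [1], [4], [13]. To our knowledge, the thresholds for matroids in terms of $\alpha_0$ and $\alpha_G$ had not been determined.

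In each of (1.6)–(1.8), the greedy bound for matroids is beaten as soon as the curvature is positive. The two path curvatures behave differently. Put

$$\theta(t)=1-e^{-t},\qquad G(t)=(1-\alpha)t+\alpha\theta(t).$$

Our main result is that the threshold for matroid problems of type $(\alpha,\beta,\gamma)$ is

$$\tau=\max_{0\le t\le1}\Phi(t),\qquad \Phi(t)=G(t)+b(1-t)\bigl(1-\beta\theta(t)\bigr).\tag{1.9}$$

The endpoints $\Phi(0)=b$ and $\Phi(1)=1-\alpha/e$ are the bounds of [5] and [12]. The maximum can lie at either end or strictly between them.

In Section 2 we give one algorithm that guarantees $\tau-\varepsilon$ for all types at once. In Section 3 we prove the matching lower bound. It follows that, for $\gamma=\alpha$, the bound $1/(1+\beta)$ is the threshold exactly when $\beta\le\alpha/(3-\alpha)$. In particular, the guarantee in (1.7) is lost for every polynomial algorithm if the curvature is bounded only along the greedy path. For $\beta=\alpha$, the bound $1-\gamma$ is the threshold exactly when $\gamma\le\alpha/e$. In Section 4 we obtain the corresponding threshold for independence systems, including uniform matroids.

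## 2. The bound $\tau$ for matroids

We identify sets with their incidence vectors, and use $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. For $x\in[0,1]^N$, let $F(x)$ be the expected value of $Z$ on a random set that contains each $j$ independently with probability $x_j$. Let $P(M)$ be the convex hull of the independent sets of a matroid $M$.

We use two facts from [3]. First, $F$ is nondecreasing and is concave along nonnegative directions. Second, pipage rounding turns any $x\in P(M)$, in polynomial time, into a random independent set of expected value at least $F(x)$.

As in [12], let $\ell$ be the linear function with coefficients $\ell_j=\varrho_j(N-\{j\})$. Then $Z-\ell$ is nondecreasing and submodular, and

$$\ell(S)\ge(1-\alpha)\sum_{j\in S}\varrho_j(\emptyset)\ge(1-\alpha)Z(S).\tag{2.1}$$

The first lemma is Feldman's distorted continuous greedy algorithm [8], started at a given point and run for time $t$. A proof is included in the appendix.

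**Lemma 2.1.** *Let $M$ be a matroid on $N'\subseteq N$, let $0\le t\le1$, and let $x\in[0,1]^N$ satisfy $x_j\le1-t$ for $j\in N'$. In time polynomial in $n$ and $1/\varepsilon$ one can find a random point $x'\in x+tP(M)$ such that, for every $I\in M$ and with $\theta=\theta(t)$,*

$$\mathbb E F(x')\ge(1-\theta)F(x)+\theta F(x\vee I)+(t-\theta)\ell(I)+\theta\,\ell(x\wedge I)-\varepsilon Z^*.$$

For the rest of this section, $X$ is a matroid and $Z^*=1$. Let $B$ be the greedy solution. Condition (1.3) says nothing about the elements of $B\cap\Omega$, so we account for them separately. Put

$$C=B\cap\Omega,\quad D=B-\Omega,\quad c=\sum_{j_i\in C}\varrho_i,\quad d=\sum_{j_i\in D}\varrho_i,\quad u=Z(C).$$

Then $Z(B)=c+d$. Submodularity gives $u\ge c$ and $Z(D)\ge d$, and summing (1.3) gives

$$Z(\Omega\cup B)\ge1+(1-\beta)d.\tag{2.2}$$

The next lemma refines the proofs of (1.5) in [5].

**Lemma 2.2.** *We have $d\ge(1-c)/(1+\beta)$, $\ d\ge(1-\gamma)(1-u)$ and $c\ge(1-\gamma)u$. In particular, $c+d\ge b$.*

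**Proof.** Extend $\Omega$ to a base by adding elements of $B$. Brualdi's exchange theorem [2] gives an injection $\pi:\Omega-B\to D$ such that $(B-\{\pi(\omega)\})\cup\{\omega\}$ is a base for each $\omega\in\Omega-B$. If $\pi(\omega)=j_i$, then $\omega$ was available at step $i$. Hence

$$\varrho_\omega(B)\le\varrho_\omega(S^{i-1})\le\varrho_i\quad\text{and}\quad(1-\gamma)\varrho_\omega(\emptyset)\le\varrho_i.$$

The first inequality yields $Z(\Omega\cup B)\le c+2d$. With (2.2), this proves the first claim. The second claim follows from $1-u\le\sum_{\omega\in\Omega-B}\varrho_\omega(\emptyset)$. The third follows by applying (1.4) to the elements of $C$. □

**Algorithm.** Compute $B$. For each $t$ in a grid on $[0,1]$, apply Lemma 2.1 with $M=X$ and $x=(1-t)B$. Each resulting point lies in $P(X)$. Round each of them and return the best set.

**Theorem 2.3.** *For every $\varepsilon>0$, this algorithm guarantees $\tau-\varepsilon$ on the matroid problems of type $(\alpha,\beta,\gamma)$, in time polynomial in $n$ and $1/\varepsilon$. It does not need to know the type.*

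**Proof.** Let $x=(1-t)B$ and $\theta=\theta(t)$. Concavity in the directions $C$ and $D$ gives the sampling inequality of [7],

$$F(x)\ge(1-t)^2Z(B)+t(1-t)\bigl(Z(C)+Z(D)\bigr).$$

Thus $F(x)\ge(1-t)[d+(1-t)c+tu]$. Concavity in the direction $D$ and (2.2) give

$$F(x\vee\Omega)\ge1+(1-t)(1-\beta)d.$$

By (2.1), $\ell(\Omega)\ge1-\alpha$ and $\ell(x\wedge\Omega)\ge(1-t)(1-\alpha)u$. Apart from its error term, the bound of Lemma 2.1 for $I=\Omega$ is therefore at least

$$V(t)=G(t)+(1-t)(pd+qc+ru),$$

where

$$p=1-\beta\theta,\qquad q=(1-t)e^{-t},\qquad r=te^{-t}+(1-\alpha)\theta.$$

The derivative of $V$ is bounded by an absolute constant, so a grid of $O(1/\varepsilon)$ points suffices. It remains to show that $V(t)\ge\Phi(t)$ when $t$ maximizes $\Phi$.

For $t=0$ this is Lemma 2.2, and for $t=1$ equality holds. For $0<t<1$ we must prove $pd+qc+ru\ge bp$. Since $G'(t)=q+r$, the equation $\Phi'(t)=0$ reads $bp=r+(1-b\beta)q$. By (1.5), $1-b\beta\le b$. Hence

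$$bp\le r+bq\le r+q.\tag{2.3}$$

If $b=1/(1+\beta)$, then $d\ge b(1-c)$ and $u\ge c$, so

$$pd+qc+ru\ge bp(1-c)+(q+r)c\ge bp.$$

If $b=1-\gamma$, then $d\ge b(1-u)$ and $c\ge bu$, so

$$pd+qc+ru\ge bp(1-u)+(bq+r)u\ge bp.\qquad\square$$

## 3. The bound $\tau$ is best possible

Our examples are assembled from the known hard problems for uniform matroids. A *$k$-gadget* is a nondecreasing submodular function $f:2^Y\to[0,1]$ with $|Y|\ge k$, $f(\emptyset)=0$ and $f(\{y\})=1/k$ for all $y\in Y$. Fix $0<\delta<\frac12$. The gadget is

- *planted* if $f(O)\ge1-\delta$ for some set $O$ of $k$ elements;
- *flat* if $f(T)\le\theta(|T|/k)+\delta$ whenever $|T|\le k$.

**Lemma 3.1.** (a) *For all large $k$ there are a flat $k$-gadget $f_0$ and a random planted $k$-gadget $f$, on the same set $Y$ of $O(k)$ elements, such that $\Pr[f(T)\ne f_0(T)]\le2^{-k}$ for each $T\subseteq Y$.*

(b) *It is NP-hard to distinguish planted from flat gadgets given as explicit coverage functions, even if $k$ exceeds a prescribed constant.*

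Part (a) is a form of the constructions in [11] and [10], and is proved in the appendix.

Part (b) is Feige's theorem [6], in the form stated in [9, Section 2]. For a collection of sets of equal size, it is NP-hard to distinguish two cases: either $k$ of the sets partition the universe, or any $i\le k$ of them cover at most a fraction $1-(1-1/k)^i+\delta/2$ of it. Let $f$ be the fraction covered. Collections whose sets do not have relative size $1/k$ can be rejected at once, and bounded $k$ can be handled by enumeration.

**Lemma 3.2.** *Suppose that each $k$-gadget $f$, for $k$ large, is turned into a problem of a given family. Suppose that its ordered ground set depends only on $Y$ and $k$ and has $O(|Y|)$ elements, and that each oracle call can be answered from $O(1)$ values of $f$. Let $A,A'>0$ be constants such that $Z^*\ge A$ when $f$ is planted and $Z^*\le A'$ when $f$ is flat. Then guaranteeing $A'/A+\varepsilon$ on the family takes $2^{\Omega(n)}$ oracle calls.*

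**Proof.** Use Lemma 3.1(a), and consider an algorithm making at most $2^{k/2}$ calls. Fix its random choices and count its output as one more call. By the union bound over the calls made for $f_0$, all the answers are the same for $f$ with probability $1-O(2^{-k/2})$. In that event the output has value at most $A'$. So the expected ratio on the planted problems is at most $A'/A+o(1)$. Finally, $n=O(k)$. □

We now give the construction. As in the example of [5, Theorem 2.12], each greedy choice lowers the increments of the good elements at the next stage. Here the good elements are hidden in gadgets. We also let each greedy choice overlap the gadget of the preceding stage. By then that gadget can no longer be used, so this second overlap is not seen by (1.4). It lowers the value of solutions that mix greedy elements with gadget elements.

Take a complete binary tree with levels $0,\dots,L$. A node $v$ at level $l$ has weight $w_v=2^{-l}$, and its parent is denoted by $v^-$. Each node carries a set $B_v$ of $k$ new elements. Each node except the root also carries its own copy $Y_v$ of $Y$; at the root, $Y_v=\emptyset$. Let $X$ be the partition matroid defined by

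$$|S\cap(B_v\cup Y_v)|\le k\quad\text{for all }v.$$

For a set $S$, write

$$x_v=|S\cap B_v|/k,\qquad t_v=|S\cap Y_v|/k,\qquad f_v=f(S\cap Y_v).$$

Put $\kappa=1-b$ and $\nu=b\beta-\kappa$. Both are nonnegative by (1.5), and $\kappa+\nu=b\beta\le\alpha$. Define

$$Z(S)=\sum_vw_v\bigl[(b+\delta)x_v+(1-\alpha)t_v+\alpha f_v\bigr]-\sum_{v\ne\text{root}}w_v\bigl[\kappa\,x_{v^-}f_v+\nu\,x_vf_{v^-}\bigr].\tag{3.1}$$

**Lemma 3.3.** *For every gadget, $Z$ is nondecreasing and submodular. However ties are broken, the greedy solution is $B=\bigcup_vB_v$ and the problem has type $(\alpha,\beta,\gamma)$. Moreover,*

$$\varrho_j(N-\{j\})\ge(1-\beta)\varrho_j(\emptyset)\quad\text{for all }j\in B.\tag{3.2}$$

**Proof.** Let $\bar x_v$ and $\bar f_v$ denote averages over the two children of $v$. Quantities that refer to a missing parent or to missing children are zero. For $j\in B_v-S$ and $y\in Y_v-S$,

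$$\varrho_j(S)=\frac{w_v}k\bigl[b+\delta-\kappa\bar f_v-\nu f_{v^-}\bigr],\tag{3.3}$$

$$\varrho_y(S)=w_v\Bigl[\frac{1-\alpha}k+(\alpha-\kappa x_{v^-}-\nu\bar x_v)\,\Delta\Bigr],\tag{3.4}$$

where $\Delta$ is the increment of $f$ when $y$ is added to $S\cap Y_v$. Both factors of the product in (3.4) are nonnegative and nonincreasing in $S$. Hence (3.3) and (3.4) are nonnegative and nonincreasing in $S$, which proves the first assertion.

The bracket in (3.3) is at least $b+\delta-b\beta\ge(1-\beta)(b+\delta)$. This proves (3.2), and therefore (1.3) for every $\Omega$. Since $\beta\le\alpha$ and $\varrho_y(\emptyset)=w_v/k$, condition (1.2) holds too.

We claim that the greedy algorithm takes the elements of $B$ level by level. Suppose that its current set consists of all elements of $B$ at levels less than $l$, together with a proper subset of those at level $l$. In units of $2^{-l}/k$:

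- a remaining element of $B$ at level $l$ has increment $b+\delta$;
- a gadget element at level $l$ has increment $1-\kappa=b$;
- an element at a later level has increment at most $\frac12\max\{1,b+\delta\}$, which is less than $b+\delta$ because $b\ge\frac12$.

No element at an earlier level can be added. This proves the claim.

At such a set, the remaining elements of $B$ have their initial increments. If $y\in Y_v$ can be added, then $v$ has level at least $l$, so $\bar x_v=0$. Its increment is then at least $b\varrho_y(\emptyset)\ge(1-\gamma)\varrho_y(\emptyset)$. This is (1.4). □

**Lemma 3.4.** *If $f$ is planted, then $Z^*\ge L(1-\delta)$. If $f$ is flat, then $Z^*\le(L+1)(\tau+2\delta)+1$.*

**Proof.** The weights at each level sum to 1. For a planted gadget, taking the copy of $O$ in every nonempty $Y_v$ proves the first bound.

Let $f$ be flat and $S\in X$. Then $x_v\le1-t_v$ and $f_v\le\theta(t_v)+\delta$. Regard (3.1) as a function of variables in $[0,1]$. It is nondecreasing in each $x_v$, and its slope in $f_v$ lies in $[0,w_v]$. So we may replace $x_v$ by $1-t_v$, replace $f_v$ by $\theta(t_v)$, and delete the terms $\delta x_v$, while decreasing (3.1) by at most $2\delta(L+1)$.

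A uniformly random path from the root to a leaf contains $v$ with probability $w_v$. Let $t_0,\dots,t_L$ be the values of $t_v$ along this path. The modified expression is the expectation of

$$\sum_{l=0}^L\bigl[G(t_l)+b(1-t_l)\bigr]-\kappa\sum_{l=1}^L(1-t_{l-1})\theta(t_l)-\nu\sum_{l=1}^L(1-t_l)\theta(t_{l-1}).\tag{3.5}$$

The sequences $1-t_l$ and $\theta(t_l)$ are oppositely ordered. By the rearrangement inequality,

$$\sum_{l=0}^L(1-t_{\pi(l)})\theta(t_l)\ge\sum_{l=0}^L(1-t_l)\theta(t_l)$$

for every permutation $\pi$. Each of the last two sums in (3.5) is such a sum for a cyclic shift $\pi$, with one term of size at most 1 omitted. Since $\kappa+\nu=b\beta\le1$, expression (3.5) is at most

$$\sum_{l=0}^L\Phi(t_l)+1\le(L+1)\tau+1.\qquad\square$$

**Theorem 3.5.** *The threshold for matroid problems of type $(\alpha,\beta,\gamma)$ is $\tau$. For every $\varepsilon>0$, guaranteeing $\tau+\varepsilon$ takes $2^{\Omega(n)}$ oracle calls even when $X$ is a partition matroid, the greedy solution is unique and (3.2) holds. Under the same restrictions, achieving the ratio $\tau+\varepsilon$ is NP-hard when $Z$ is an explicit weighted coverage function.*

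**Proof.** Choose $L$ large and a rational $\delta$ small, so that

$$\frac{(L+1)(\tau+2\delta)+1}{L(1-\delta)}<\tau+\frac\varepsilon2.$$

Each value of (3.1) needs fewer than $2^{L+1}$ values of $f$. Lemmas 3.2–3.4 give the oracle bound, and Theorem 2.3 matches it.

For the last assertion we may take $\alpha,\beta,\gamma$ rational, by decreasing them slightly, since $\tau$ is continuous. Let $f$ be a coverage function. Each $x_v$ is also a coverage function, on a universe of $k$ points. Thus $x_v+f_{v'}-x_vf_{v'}$ is a coverage function on the product of the two universes.

Use these functions to absorb the products in (3.1). The remaining coefficient of $x_v$ is at least $w_v(b+\delta-\kappa-\nu)\ge0$. That of $f_v$ is at least $w_v(\alpha-\kappa-\nu)\ge0$. The terms in $t_v$ are additive. Hence $Z$ is a weighted coverage function of polynomial size, and Lemmas 3.1(b) and 3.4 complete the proof. □

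To evaluate $\tau$, put $\mu=b(1-\beta)-(1-\alpha)$. Then

$$e^t\Phi'(t)=\alpha-b\beta(2-t)-\mu e^t.\tag{3.6}$$

**Corollary 3.6.** *For matroid problems with total curvature at most $\alpha$ and $\alpha_0\le\beta$, the greedy bound $1/(1+\beta)$ is the threshold if and only if $\beta\le\alpha/(3-\alpha)$.*

**Proof.** Here $\gamma=\alpha$, so $b=1/(1+\beta)$ and (3.6) becomes

$$e^t\Phi'(t)=b\beta t-\mu(e^t-1).\tag{3.7}$$

If $\mu\ge b\beta$, this is nonpositive for all $t\ge0$. Otherwise it is positive for small $t>0$. The inequality $\mu\ge b\beta$ is equivalent to $\beta(3-\alpha)\le\alpha$. □

**Corollary 3.7.** *For matroid problems with $\alpha_0\le\beta$ and no other restriction, the threshold is*

$$\tau=\begin{cases}\dfrac1{1+\beta}&\text{if }0\le\beta\le\frac12,\\[2mm]1-e^{-t}+\dfrac{(1-t)(1-\beta+\beta e^{-t})}{1+\beta}&\text{if }\frac12<\beta<1-\frac1e,\\[2mm]1-\dfrac1e&\text{if }1-\frac1e\le\beta\le1.\end{cases}$$

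*In the middle range, $t\in(0,1)$ is the root of $(e^t-1)/t=\beta/(1-\beta)$, and $\tau$ exceeds both $1/(1+\beta)$ and $1-1/e$.*

**Proof.** Set $\alpha=1$ in (3.7). The sign of $\Phi'(t)$ is that of $\beta-(1-\beta)(e^t-1)/t$, and $(e^t-1)/t$ increases from 1 to $e-1$ on $(0,1]$. □

For example, at $\beta=1/(e-1)$ both earlier bounds equal $0.6321\ldots$, while $\tau\approx0.6377$.

**Corollary 3.8.** *For matroid problems with total curvature at most $\alpha$ and $\alpha_G\le\gamma$, the threshold is $\max\{1-\gamma,\ 1-\alpha/e\}$.*

**Proof.** Here $\beta=\alpha$, so $\mu\le0$ and (3.6) is nondecreasing in $t$. Hence $\Phi$ has its maximum at an endpoint. It remains to note that $1/(1+\alpha)\le1-\alpha/2\le1-\alpha/e$. □

**Remark 3.9.** The definition of $\alpha_0$ involves an optimal solution. Conditions (1.2), (1.4) and (3.2), however, can be checked with polynomially many oracle calls. So the threshold stays the same if we admit only problems whose type can be verified in this way.

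## 4. A tight bound for independence systems

Let $K$ be the largest size of a set in $X$. Let $h\le K$ be the largest integer such that all sets of size $h$ are independent; thus $h+1$ is the girth if there is a dependent set. Fix $0<\eta\le1$ and consider the systems with $h\ge\eta K$. For $\eta=1$ these are the uniform matroids.

The argument of [5, Section 5] gives the greedy bound $(1-e^{-\beta\eta})/\beta$, read as $\eta$ when $\beta=0$. The statement there has the size of a smallest maximal set in place of $h$. Its proof needs all sets of that size to be independent, so we work with $h$.

Define $z$ on $[0,1]$ by

$$z(0)=0,\qquad z'=\max\{1-\beta z,\ 1-\gamma\},$$

and put

$$\sigma(\eta)=\max_{0\le t\le\eta}\Psi(t),\qquad\Psi(t)=G(t)+\bigl(1-\beta\theta(t)\bigr)z(\eta-t).\tag{4.1}$$

The function $z$ is increasing and concave, with $z(s)\le s$. The function $\sigma$ is continuous and nondecreasing.

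This time the algorithm keeps an initial segment of the greedy solution. We first show that a good segment exists. Normalize $Z^*=1$. Choose weights $0\le w_\omega\le\varrho_\omega(\emptyset)$, for $\omega\in\Omega$, whose sum is 1. For $0\le i\le h$ put

$$m_i=K-|\Omega\cap S^i|,\qquad R_i=Z(\Omega\cup S^i)-Z(S^i),\qquad W_i=\sum_{\omega\in\Omega-S^i}w_\omega.$$

Let $s_i=(h-i)/m_i$ for $i<h$, and let $s_h=0$. The numbers $s_i$, $R_i$ and $W_i$ lie in $[0,1]$.

**Lemma 4.1.** *For some $i\le h$,*

$$Z(S^i)+\theta(s_i)R_i+(1-\alpha)\bigl(s_i-\theta(s_i)\bigr)W_i\ge\sigma(h/K)-2/K.\tag{4.2}$$

**Proof.** Take $\eta=h/K$, let $t$ attain the maximum in (4.1), and write $\theta=\theta(t)$. Choose $s^*\in[t,\eta]$ such that $z'=1-\beta z$ on $[0,\eta-s^*]$ and $z'=1-\gamma$ on $(\eta-s^*,\eta-t]$. Define continuous functions $u,v$ on $[t,\eta]$ as follows:

- on $[t,s^*]$, let $u(s)=\theta$ and $v(s)=(1-\beta\theta)(s-t)$;
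- on $[s^*,\eta]$, let $u'=1-\beta u$ and let $v$ be constant.

Both functions are nondecreasing, and

$$(u+v)'=1-\beta u\le1,\qquad u(s)+v(s)+t-\theta\le s.\tag{4.3}$$

For the indices with $s_i\ge t$, define

$$\Pi_i=Z(S^i)+u(s_i)R_i+\bigl[(1-\gamma)v(s_i)+(1-\alpha)(t-\theta)\bigr]W_i.$$

We have

$$u(\eta)=\theta+(1-\beta\theta)z(\eta-s^*),\qquad(1-\gamma)v(\eta)=(1-\beta\theta)\bigl[z(\eta-t)-z(\eta-s^*)\bigr].$$

Therefore $\Pi_0=\sigma(\eta)$.

Let $i<h$, and write $j=j_{i+1}$ and $\varrho=\varrho_{i+1}$. The set $\Omega-S^i$ has at most $m_i$ elements, and each can be added to $S^i$. Hence

$$R_i\le m_i\varrho,\qquad(1-\alpha)w_\omega\le(1-\gamma)w_\omega\le\varrho\quad\text{for }\omega\in\Omega-S^i.\tag{4.4}$$

The quantity $m_i(s_i-s_{i+1})$ equals 1 if $j\notin\Omega$, and $1-s_{i+1}$ if $j\in\Omega$. Thus $0\le s_i-s_{i+1}\le1/m_i$.

Suppose that $s_{i+1}\ge t$. We show that $\Pi_{i+1}\ge\Pi_i$. Let $\Delta=(u+v)(s_i)-(u+v)(s_{i+1})$.

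*Case 1: $j\notin\Omega$.* Then $W_{i+1}=W_i$, and $R_{i+1}\ge R_i-\beta\varrho$ by (1.3). By (4.4),

$$\Pi_{i+1}-\Pi_i\ge\varrho\bigl(1-\beta u(s_{i+1})\bigr)-m_i\varrho\,\Delta.$$

This is nonnegative, because (4.3) gives $\Delta\le(1-\beta u(s_{i+1}))/m_i$.

*Case 2: $j\in\Omega$.* Then $R_{i+1}=R_i-\varrho$ and $W_{i+1}=W_i-w_j$. By (4.4), both $R_{i+1}$ and $(1-\gamma)W_{i+1}$ are at most $(m_i-1)\varrho$. Using (4.4) for $w_j$ and then (4.3), we get

$$\begin{aligned}\Pi_{i+1}-\Pi_i&\ge\varrho\bigl[1-u(s_i)-v(s_i)-(t-\theta)\bigr]-(m_i-1)\varrho\,\Delta\\&\ge\varrho\bigl[1-s_i-(m_i-1)(s_i-s_{i+1})\bigr]=0.\end{aligned}$$

Now let $i$ be the last index with $s_i\ge t$, so that $\Pi_i\ge\sigma(\eta)$. If $i=h$, then $t=0$ and $\Pi_h=Z(S^h)$, and we are done. Otherwise $s_i-t\le1/m_i$. Both $\theta(s)$ and $s-\theta(s)$ are nondecreasing, so $\Pi_i$ exceeds the left side of (4.2) by at most

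$$(u(s_i)-\theta)R_i+v(s_i)(1-\gamma)W_i\le\frac{\min\{1,m_i\varrho_{i+1}\}}{m_i}.$$

Here $m_i\ge K-i$. Also $\varrho_{i+1}\le1/(i+1)$, since the greedy increments are nonincreasing. The excess is therefore at most $2/K$. □

**Theorem 4.2.** *The threshold for problems of type $(\alpha,\beta,\gamma)$ on independence systems with $h\ge\eta K$ is $\sigma(\eta)$. Here $h$ is given to the algorithm.*

**Proof.** We first give the algorithm. For each $i<h$ and each integer $m$ with $h-i\le m\le n$, apply Lemma 2.1 with accuracy $\varepsilon/2$. Take $x=S^i$ and $t=(h-i)/m$, and let $M$ consist of the subsets of $N-S^i$ of size at most $m$. The resulting point has coordinate sum at most $h$. Round it in the uniform matroid of rank $h$, which is contained in $X$. Return the best among these sets, the set $S^h$, and all independent sets of size at most $4/\varepsilon$.

If $K\le4/\varepsilon$, the result is optimal. Otherwise take $i$ from Lemma 4.1. If $i=h$, use $S^h$. If $i<h$, use $m=m_i$ and $I=\Omega-S^i$, for which $\ell(I)\ge(1-\alpha)W_i$. In both cases the expected value is at least $\sigma(\eta)-\varepsilon$.

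For the lower bound we insert a gadget into a variant of the example in [5, Theorem 5.4]. Choose $\delta$ with $2\delta<\eta-\theta(\eta)$. Let $f$ be a $k$-gadget, where $(1+\delta)e^{-1/k}>1$. Put $h=\lceil\eta k\rceil$, $B=\{j_1,\dots,j_h\}$ and $N=B\cup Y$, ordered with $j_1,\dots,j_h$ first. Let $X$ consist of

- all sets of size at most $h$, and
- the sets $T\subseteq Y$ with $|T|\le k$ and $f(T)\ge|T|/k-\delta$.

Since $|T|/k-f(T)$ is nondecreasing in $T$, this is an independence system. Its girth is $h+1$, and $K\le k$.

For $1\le i\le h$ put

$$r_i=z\Bigl(\frac ik\Bigr)-z\Bigl(\frac{i-1}k\Bigr),\qquad a_i=z'\Bigl(\frac{i-1}k\Bigr)-z'\Bigl(\frac ik\Bigr).$$

The $r_i$ are nonincreasing, and $0\le a_i\le\beta r_i$. Hence

$$\psi_i(\xi)=a_i\xi+(\beta r_i-a_i)\max\{0,\ \xi-1/k\}$$

is convex and nondecreasing, with slope at most $\beta r_i$. Writing $T=S\cap Y$, define

$$Z(S)=(1-\alpha)\frac{|T|}k+\alpha f(T)+\sum_{j_i\in S}\bigl[(1+\delta)r_i-\psi_i(f(T))\bigr].$$

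The increment of $j_i$ is nonincreasing in $S$, and is always at least $(1-\beta)(1+\delta)r_i$. The function $\alpha\xi-\sum_{j_i\in S}\psi_i(\xi)$ is concave and nondecreasing, since $\beta\sum_i r_i\le\alpha$. Its composition with $f$ is thus nondecreasing and submodular. So the increment of $y\in Y$ is nonincreasing in $T$, and is at least $(1-\alpha)/k$. It is also nonincreasing in $S\cap B$, because each $\psi_i$ is nondecreasing. Hence $Z$ is nondecreasing and submodular, and (1.2) and (3.2) hold.

At the set $\{j_1,\dots,j_i\}$, with $i<h$, each $y\in Y$ has increment

$$\frac{1-a_1-\dots-a_i}k=\frac{z'(i/k)}k\ge\frac{1-\gamma}k.$$

Since $z''\ge-z'$ wherever $z''$ exists, we have $r_{i+1}\ge e^{-1/k}z'(i/k)/k$. So $j_{i+1}$ has a larger increment than $y$, and the greedy algorithm chooses $j_1,\dots,j_h$ in order. Along this path the remaining elements of $B$ keep their initial increments. Thus (1.3) and (1.4) hold.

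If $f$ is planted, then $O\in X$ and $Z^*\ge1-\delta$.

If $f$ is flat, the choice of $\delta$ shows that every $S\in X$ has at most $h$ elements. Put $t=|T|/k$. Then $\sum_{j_i\in S}r_i\le z(h/k-t)$. Using $\psi_i(\xi)\ge\beta r_i(\xi-1/k)$, we obtain

$$Z(S)\le(1-\alpha)t+\alpha f(T)+\bigl(1-\beta f(T)\bigr)z(h/k-t)+\delta+1/k.$$

The slope of the right side in $f(T)$ lies in $[0,1]$, and $f(T)\le\theta(t)+\delta$. Therefore

$$Z^*\le\sigma(h/k)+2\delta+1/k\le\sigma(\eta)+3\delta$$

for large $k$. Apply Lemma 3.2 with $\delta$ sufficiently small. □

**Corollary 4.3.** *Let $\gamma=\alpha$. On independence systems with $h\ge\eta K$, the greedy bound $(1-e^{-\beta\eta})/\beta$ is the threshold if and only if*

$$1-\alpha\le(1-\beta)e^{-\beta\eta}.$$

*Otherwise the threshold is $\Psi(t)$ at*

$$t=\eta-\frac1\beta\ln\frac{1-\beta}{1-\alpha}.$$

*In particular, under total curvature alone it is $(1-\alpha)\eta+\alpha(1-e^{-\eta})$.*

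**Proof.** Since $\beta z\le\gamma$, we have $z(s)=(1-e^{-\beta s})/\beta$. Differentiating (4.1) gives

$$\Psi'(t)=\theta(t)\bigl[1-\alpha-(1-\beta)e^{-\beta(\eta-t)}\bigr].$$

The bracket is nonincreasing in $t$. If it is nonpositive at $t=0$, the maximum is at $0$. Otherwise the maximum is at its root. When $\beta=\alpha$, the bracket is nonnegative throughout, so the maximum is $\Psi(\eta)=G(\eta)$. □

**Remark 4.4.** For $\eta=1$, the cases $\alpha=1$ and $\beta=\alpha$ of Corollary 4.3 give the values in (1.7) and (1.8). In (1.6)–(1.8), uniform matroids are as hard as arbitrary matroids. For the parameter $\alpha_0$ they are not: when $0<\beta\le\frac12$ and $\alpha=\gamma=1$, the threshold is $(1-e^{-\beta})/\beta$ for uniform matroids and only $1/(1+\beta)$ for partition matroids.

**Remark 4.5.** For $\eta<1$, the lower bound of Theorem 4.2 uses systems that need not be matroids. The matroids of Section 3 have $h/K=1/(2^{L+1}-1)$, which depends only on $\varepsilon$ but tends to zero with it. We have not determined the threshold for matroids when $h/K$ is fixed strictly between 0 and 1.

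## Appendix. Proofs of Lemmas 2.1 and 3.1(a)

**Proof of Lemma 2.1.** We follow [8]. Let $g=F-\ell$, the multilinear extension of $Z-\ell$. Its first partial derivatives are expectations of increments lying in $[0,Z^*]$. Its second partial derivatives have absolute value at most $Z^*$.

Fix an integer $m$. Put $s=t/m$, $\lambda_i=(1-s)^{m-i}$ and $x^0=x$. For $i=0,\dots,m-1$, estimate $\nabla g(x^i)$ by the average $w^i$ of $m$ independent samples. Choose $I_i\in M$ of maximum weight for the weights $\lambda_{i+1}w^i+\ell$, and put $x^{i+1}=x^i+sI_i$. All these points lie in $[0,1]^N$, and $x'=x^m$ lies in $x+tP(M)$.

The error $e_i=\|w^i-\nabla g(x^i)\|_1$ has expectation at most $nZ^*/\sqrt m$. Taylor's formula gives

$$g(x^{i+1})-g(x^i)\ge s\,\nabla g(x^i)\cdot I_i-s^2n^2Z^*.$$

Monotonicity and concavity along nonnegative directions give

$$\nabla g(x^i)\cdot I\ge g(x^i\vee I)-g(x^i)\ge g(x\vee I)-g(x^i).$$

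Let $\Gamma_i=\lambda_ig(x^i)+\ell(x^i)$. By these inequalities and the choice of $I_i$,

$$\begin{aligned}\Gamma_{i+1}-\Gamma_i&=\lambda_{i+1}\bigl[g(x^{i+1})-g(x^i)+s\,g(x^i)\bigr]+s\,\ell(I_i)\\&\ge s\lambda_{i+1}\,g(x\vee I)+s\,\ell(I)-2se_i-s^2n^2Z^*.\end{aligned}$$

Sum over $i$ and use $s\sum_i\lambda_{i+1}=1-\lambda_0$. This gives

$$\mathbb EF(x')\ge\lambda_0g(x)+(1-\lambda_0)g(x\vee I)+\ell(x)+t\,\ell(I)-\Bigl(\frac{2n}{\sqrt m}+\frac{n^2}m\Bigr)Z^*.$$

Since $\lambda_0\le e^{-t}$ and $g(x)\le g(x\vee I)$, we may replace $\lambda_0$ by $e^{-t}$. Now substitute $g=F-\ell$ and $\ell(x\vee I)=\ell(x)+\ell(I)-\ell(x\wedge I)$. For $\varepsilon\le1$, the choice $m=\lceil9n^2/\varepsilon^2\rceil$ proves the lemma. □

**Proof of Lemma 3.1(a).** Put $q=1-1/k$ and $m=\lfloor\delta k\rfloor$. On $\{0,\dots,k\}$ define

$$\varphi(i)=\begin{cases}q^i&\text{if }i\le m,\\q^m\bigl(1-(i-m)/k\bigr)&\text{if }i\ge m.\end{cases}$$

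This function is nonnegative, nonincreasing and convex, and $\varphi(i)\le q^i$.

Let $|Y|=Qk$, where $Q=\lceil4^{1/\delta}\ln(1/\delta)\rceil$, and let $O$ be a uniformly random $k$-subset of $Y$. Define

$$f_0(T)=\min\{1-\delta,\ 1-q^{|T|}\},\qquad f(T)=\min\{1-\delta,\ 1-q^{|T-O|}\varphi(|T\cap O|)\}.$$

Before truncation, the increments of both functions are nonnegative and nonincreasing in $T$. Truncation at a constant preserves these properties. For large $k$, both functions are $k$-gadgets and $f_0$ is flat. Since $\varphi(k)\le m/k\le\delta$, the gadget $f$ is planted.

The two functions agree at $T$ if $|T\cap O|\le m$. They also agree if $|T|\ge k\ln(1/\delta)$, since both then equal $1-\delta$. For every smaller set $T$,

$$\Pr\bigl[|T\cap O|>m\bigr]\le\binom k{m+1}\Bigl(\frac{|T|}{|Y|}\Bigr)^{m+1}\le2^k\bigl(4^{-1/\delta}\bigr)^{\delta k}=2^{-k}.\qquad\square$$
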